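# Distribution-free inference for the number of groups at the Gaussian detection threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

A significance test for clustering should remain valid when the data are not normal, and it should detect groups that are only weakly separated. We show that in the high dimension low sample size setting these aims do not conflict. We construct a U-statistics based lower confidence bound for the number of groups in a population. It is valid for every distribution, dimension and sample size, with no moment or covariance assumption. For mixtures of any fixed number $K$ of groups we then identify an explicit critical sample size $n_*$. With $(1-\epsilon)n_*$ observations no test is consistent, even if the data are known to be normal with known covariance. With $(1+\epsilon)n_*$ observations our method rejects homogeneity, and for almost every configuration of centers it certifies all $K$ groups. The method recovers the law of a projection whose direction cannot be estimated from the sample. For two groups we prove that tests on an estimated projection need at least 75% more observations.

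## 1 Introduction

A clustering algorithm returns groups whether or not the population has any, so its output calls for a statement of significance. This is hardest in the high dimension low sample size (HDLSS) setting, where the dimension $L$ far exceeds the sample size $n$. A normal null hypothesis can be rejected for reasons unrelated to groups. A nonparametric null is so large that one expects to pay for it in power.

Several approaches to this problem are available. Liu et al. (2008) and Kimes et al. (2017) test a single normal distribution, and Helgeson et al. (2021) simulate from a fitted unimodal reference. Bello, Valk and Cybis (2021), building on Pinheiro et al. (2009), Cybis et al. (2018) and Valk and Cybis (2020), avoid normality by maximizing a standardized U-statistic over partitions into three groups. They calibrate the maximum with an admittedly inexact independence assumption, and name inference in $K$ groups as the next goal. The tests closest to ours are those of Dunn et al. (2021) and Guo and Shah (2023). These project the data on a random or estimated direction and test log-concavity or unimodality there. They have power only if that direction displays the groups.

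The limits of inference under normality have been studied separately. Lesieur et al. (2016) predicted the thresholds for Gaussian mixtures, and Banks et al. (2018) proved upper and lower bounds. Montanari and Wu (2024) treated the estimation of labels when $L/n\to\infty$, by reduction to the matrix model solved by Lelarge and Miolane (2019). Detection and estimation are known to share a threshold in the rank one matrix model (El Alaoui et al., 2020) and in block models (Mossel et al., 2024). In all these works the noise distribution is known.

Our work shows that the threshold for known normal noise can be attained with distribution-free validity. We construct a statistic $\hat K$ with the following properties.

* For any mixture of $k$ components whose projections are unimodal, $\mathbb P(\hat K\le k)\ge1-\alpha$ for all $n$ and $L$ (Theorem 2). The components may be normal with arbitrary covariances, log-concave or multivariate $t$.
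* For a mixture of $K$ groups with noise covariance $\Sigma$, let
$$n_*=\operatorname{tr}(\Sigma^2)\,\inf_{Q}\frac{\|Q\|_F^2}{4\,\mathrm{KL}(Q^{1/2}\mu+\xi\,\|\,\xi)} .$$
Here $\mu$ is the centered mean of a random group, $\xi$ is standard normal, and $Q\ne0$ is positive semidefinite. Under the HDLSS conditions of Section 4, no test is consistent below $n_*$ (Theorem 4). Above $n_*$, with probability tending to one, $\hat K\ge2$ for every configuration and $\hat K\ge K$ outside a null set of configurations (Theorem 3).

The method is not given $K$, $\Sigma$ or the configuration. Its main idea is to consider the direction that we would have computed from a much larger sample. We cannot estimate this direction, but we can estimate the law of the population projected on it, and the data can certify that the estimate is accurate. Related ideas appear, under model assumptions, in Kong and Valiant (2018), who estimate the accuracy of a predictor that cannot be learned, and in Zhong et al. (2022), who deconvolve principal components.

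The paper is organized as follows. Section 2 introduces the U-statistic and its finite sample theory. Section 3 defines $\hat K$. Section 4 determines its power and proves the matching lower bound. Section 5 treats two explicit designs, and Section 6 discusses the results and their limits.

## 2 Methods

### 2.1 The number of groups in a population

Let $X_1,\dots,X_n$ be i.i.d. with distribution $F$ on $\mathbb R^L$. We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms.

A law on the line is *unimodal* if its distribution function is convex to the left of some point and concave to the right. Let $\mathcal U_k$ be the set of mixtures of $k$ unimodal laws, and define
$$\kappa(F)=\inf\{k\ge1:\ \text{the law of }\langle w,X_1\rangle\text{ lies in }\mathcal U_k\text{ for every }w\in\mathbb R^L\}.$$
Homogeneity is the hypothesis $\kappa(F)=1$, known as linear unimodality (Dharmadhikari and Joag-Dev, 1988). It is also the null of Guo and Shah (2023). A mixture of $k$ homogeneous laws has $\kappa\le k$. Counting unimodal summands is an idea of Baryshnikov and Ghrist (2011).

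Modes of the joint density would not give a testable definition. Consider a mixture of $N(\mu_a,I)$ laws with $|\mu_a|^2\le L/3$. Raising its density to $(2\pi)^{-L/2}$ on the ball $|x|^2\le L/3$ makes it nonincreasing along every ray from the origin. This adds mass at most $(e/3)^{L/2}$, which $n\le L$ observations cannot detect.

We compare laws through their characteristic functions, using
$$\|f\|_*^2=\frac2{\sqrt\pi}\int|f(s)|^2e^{-4s^2}ds .$$
Let $d_k(f)$ be the distance in this norm from $f$ to the characteristic functions of $\mathcal U_k$. Then
$$d_k(\varphi)>0\quad\text{if }\varphi\text{ is the characteristic function of a law with more than }k\text{ atoms.}\tag{1}$$
Indeed, convergence of characteristic functions to $\varphi$ in this norm implies weak convergence. The set $\mathcal U_k$ is weakly closed, because components of nonvanishing weight are tight and weak limits preserve unimodality. Finally, a unimodal law has at most one atom.

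### 2.2 The U-statistic and its variance

Let $\omega_1,\dots,\omega_m$ be i.i.d. random elements, called *anchors*. Independently, let $X_1,\dots,X_m$ be i.i.d. from $F$, called *probes*. For a measurable real kernel $h(\omega,x)$, put $H_{ij}=h(\omega_i,X_j)$ and
$$\hat\varphi(s)=\frac1m\sum_{j=1}^m\prod_{i=1}^m\Big(1+\frac{\mathrm i\,sH_{ij}}{\sqrt m}\Big).\tag{2}$$
The coefficients of this polynomial are two-sample U-statistics. Products of this form are familiar from the central limit theorem of McLeish (1974). The statistic estimates the characteristic function of
$$T(X),\qquad T(x)=\sqrt m\,\mathbb E\,h(\omega,x),$$
although each single value $T(X_j)$ can typically be estimated only with an error of order one.

**Lemma 2.1.** *Fix the probes and let $D_{jk}=\mathbb E[h(\omega,X_j)h(\omega,X_k)]$. If $D_{jj}\le2$ for all $j$, then*
$$\mathbb E\Big\|\hat\varphi-\frac1m\sum_je^{\mathrm isT(X_j)}\Big\|_*^2\le\frac{\|D\|_F}{2m}.$$

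*Proof.* Write $D=c+vv^\top$, where $v$ and $c$ are the mean and covariance of $(h(\omega,X_j))_j$. Both terms are positive semidefinite, so $\|c\|_F$ and $|v|^2$ are at most $\|D\|_F\le2m$.

Let $y_j=1+\mathrm ish(\omega,X_j)/\sqrt m$. The covariance of the $j$th and $k$th products in (2) is $(\mathbb Ey_j\bar y_k)^m-(\mathbb Ey_j\,\mathbb E\bar y_k)^m$. The two bases have modulus at most $1+2s^2/m$ and differ by $s^2c_{jk}/m$. Hence
$$\operatorname{Var}\hat\varphi(s)\le s^2e^{2s^2}m^{-2}\sum_{j,k}|c_{jk}|\le s^2e^{2s^2}\|D\|_F/m .$$
The $j$th product has mean $(1+\mathrm isv_j/\sqrt m)^m$. Since $v_j^2\le2$, this is within $s^2v_j^2e^{s^2}/2$ of $e^{\mathrm is\sqrt mv_j}$. So the squared bias is at most $s^4e^{2s^2}\|D\|_F/(2m)$. Integrating gives the factor $\sqrt2/4+3\sqrt2/32<1/2$. ∎

### 2.3 A guarantee without assumptions

Lemma 2.1 involves population moments, which need not exist and cannot be bounded from a sample. We replace them by the observable event
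$$\mathcal A=\Big\{\max_{i,j}|H_{ij}|\le\log m,\quad\|H\|\le\sqrt m\Big\}.$$

**Theorem 1.** *Let $m\ge3$ and let $h(\omega,\cdot)$ be affine for each $\omega$. For arbitrary laws of the anchors and probes there is a nonrandom affine function $\ell$ such that the characteristic function $\varphi_\ell$ of $\ell(X_1)$ satisfies*
$$\mathbb E\big[\mathbf 1_{\mathcal A}\|\hat\varphi-\varphi_\ell\|_*\big]\le\varepsilon_m:=(2m^{-1/4}+30m^{-1/2})\log m .$$

*Proof.* Put $b=\log m$ and $\delta=b/m$. On $\mathcal A$ each column of $H$ has squared length at most $m$, so $|\hat\varphi(s)|\le e^{s^2/2}$. Thus on $\mathcal A$ the statistic $\hat\varphi$ is within $2.1$ of every characteristic function.

*Step 1: truncation.* Call $\omega$ regular if $F\{x:|h(\omega,x)|>b\}\le\delta$. Define
$$h^*=h\,\mathbf 1\{\omega\text{ regular}\},\qquad h^0=h^*\mathbf 1\{|h^*|\le b\}.$$
The kernel $h^*$ is affine in $x$, and $h^0$ is bounded. Let $\mathcal A'$ be the part of $\mathcal A$ on which all anchors are regular. Conditioning on the anchors gives $\mathbb P(\mathcal A\setminus\mathcal A')\le(1-\delta)^m\le1/m$. On $\mathcal A'$, replacing $h$ by $h^0$ leaves $H$ unchanged.

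*Step 2: estimation for the bounded kernel.* Define $T$ and $D$ from $h^0$, and let $\hat D_{jk}=m^{-1}\sum_ih^0(\omega_i,X_j)h^0(\omega_i,X_k)$. On $\mathcal A'$ we have $\|\hat D\|\le1$. Condition on the probes.

If some $D_{jj}>2$, then $\operatorname{Var}\hat D_{jj}\le b^2D_{jj}/m$ and Chebyshev's inequality give $\mathbb P(\mathcal A')\le2b^2/m$. Otherwise $\mathbb E\|\hat D-D\|_F^2\le2b^2m$, so
$$\mathbb P(\mathcal A')\,\|D\|_F\le\sqrt m+b\sqrt{2m}\le2.5\,b\sqrt m .$$
In this second case we apply the Cauchy–Schwarz inequality and Lemma 2.1.

Now average over the probes. The empirical characteristic function of the $T(X_j)$ is within $m^{-1/2}$, in mean, of the characteristic function $\varphi_T$ of $T(X_1)$. Therefore
$$\mathbb E\big[\mathbf 1_{\mathcal A'}\|\hat\varphi-\varphi_T\|_*\big]\le4.2\,b^2/m+1.12\,b\,m^{-1/4}+m^{-1/2}.\tag{3}$$
The function $T$ need not be affine. The next two steps repair this.

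*Step 3: truncation is rare.* Let $Y$ be the $F$-measure of $\bigcup_{i\le m}\{x:|h^*(\omega_i,x)|>b\}$, and let $\eta=\mathbb EY$. Deleting one anchor lowers $Y$ by at most $\delta$, and these $m$ decrements sum to at most $Y$. The Efron–Stein inequality gives $\operatorname{Var}Y\le\delta\eta$. On $\mathcal A'$ no probe lies in the union. So, if $\eta>0$,
$$\mathbb P(\mathcal A')\le\mathbb E(1-Y)^m\le4\delta/\eta+e^{-m\eta/2}.$$
In all cases $\eta\,\mathbb P(\mathcal A')\le5b/m$.

*Step 4: a larger, unobserved sample.* Let $R=\lceil\sqrt m\rceil$. Draw $Rm$ new anchors $\omega_i'$ and set
$$\ell(x)=\frac1{R\sqrt m}\sum_{i=1}^{Rm}h^*(\omega_i',x).$$
This function is affine. Let $\ell^0$ be the same sum formed with $h^0$. For an independent $X\sim F$,
$$\mathbb P(\ell(X)\ne\ell^0(X))\le R\eta,\qquad\mathbb E(\ell^0(X)-T(X))^2\le b^2/R .$$
The function $s\mapsto s$ has norm $8^{-1/2}$. Hence some realization of the new anchors gives $\|\varphi_\ell-\varphi_T\|_*\le2R\eta+b/\sqrt{8R}$. Fix that realization. By Step 3,
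$$\mathbb P(\mathcal A')\,\|\varphi_\ell-\varphi_T\|_*\le20\,b\,m^{-1/2}+0.36\,b\,m^{-1/4}.$$
Adding this, (3), and $2.1/m$ from Step 1 proves the theorem, since $1\le b\le0.74\sqrt m$. ∎

Thus, with high probability, either the check $\mathcal A$ fails or $\hat\varphi$ describes an actual projection of the population.

## 3 Homogeneity test for $K$ groups

The kernel is learned on part of the sample according to a *recipe*. A recipe consists of rational numbers $t\in(0,1)$ and $\gamma>0$ and one of the weighting rules in step 3 below. There are countably many recipes, and we fix an enumeration. Each is run as follows.

1. **Split.** Let $N=\lfloor tn\rfloor$ and $m=\lfloor(n-N)/3\rfloor$. The first $N$ observations form the training sample, with mean $\bar X$. The next $2m$ are paired into anchors $\omega=(y,y')$, and the next $m$ are the probes.

2. **Center and scale.** Let $\hat\tau^2$ be the average of $\langle X_1-X_2,X_3-X_4\rangle^2/4$ over $\lfloor N/4\rfloor$ disjoint training quadruples. We use arrays indexed by $i<j\le N$, with the Euclidean inner product. Let $\Pi$ project onto the orthogonal complement of the arrays $(a_i+a_j)$. Put
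$$G_{ij}=\langle X_i,X_j\rangle,\qquad\hat G=\Pi G/\hat\tau .$$
Up to a factor, $\hat G$ is the array of squared distances, U-centered as in Székely and Rizzo (2014).

3. **Choose weights** $\beta\in\mathbb R^N$ with $\sum_i\beta_i=0$ and $|\beta|\le1$.
   * The *spectral rule* maximizes $\sum_{i<j}\hat G_{ij}\beta_i\beta_j$ over such vectors of unit length.
   * A *Gibbs rule* is specified by a positive rational probability vector $(p'_a)_{a\le K'}$ and a symmetric rational $K'\times K'$ matrix $\Gamma'$. It draws labels $\sigma_1,\dots,\sigma_N$ with probability proportional to
   $$\prod_ip'_{\sigma_i}\cdot\exp\sum_{i<j}\Big(\frac{\hat G_{ij}\Gamma'_{\sigma_i\sigma_j}}{\sqrt n}-\frac{(\Gamma'_{\sigma_i\sigma_j})^2}{2n}\Big).\tag{4}$$
   It then draws $\zeta$ uniformly from $[-1,1]^{K'}$ and obtains $\beta$ by centering $(\zeta_{\sigma_i}/\sqrt n)_i$.

4. **Form the kernel.** Draw independent uniform variables $U_1\in[0,1]$ and $U_2\in[0,2\pi]$. With $w=\hat\tau^{-1}\sum_i\beta_iX_i$, set
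$$g(y)=\cos\big(U_1\langle w,y-\bar X\rangle+U_2\big),\qquad h(\omega,x)=\frac\gamma{\hat\tau}\big(g(y)-g(y')\big)\langle y-y',x-\bar X\rangle .$$

5. **Count.** Let $J=\lceil\log n\rceil$. On the event $\mathcal A$ return
$$\hat k=\inf\{k\ge1:\ d_k(\hat\varphi)\le J\varepsilon_m/\alpha\}.$$
If $\mathcal A$ fails, or if $m<3$, $N<4$ or $\hat\tau=0$, return $\hat k=1$.

We define $\hat K$ as the largest $\hat k$ among the first $J$ recipes, and reject homogeneity when $\hat K\ge2$. Step 5 follows the principle of the dip test (Hartigan and Hartigan, 1985) and of the one-sided bounds of Donoho (1988).

**Theorem 2.** *For every $n\ge2$, every $L$ and every distribution $F$ on $\mathbb R^L$,*
$$\mathbb P\big(\hat K\le\kappa(F)\big)\ge1-\alpha .$$

*Proof.* We may assume $\kappa(F)<\infty$. Fix a recipe and condition on its training sample and random choices. The kernel is then fixed and affine in $x$. The function $\ell$ of Theorem 1 has law in $\mathcal U_{\kappa(F)}$. So $\hat k>\kappa(F)$ requires both $\mathcal A$ and $\|\hat\varphi-\varphi_\ell\|_*>J\varepsilon_m/\alpha$. By Markov's inequality this has probability at most $\alpha/J$. Sum over the recipes. ∎

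## 4 Power studies

### 4.1 The model and its threshold

Let $X_i=\mu_{z_i}+Z_i$. The labels $z_i$ are i.i.d. with fixed positive probabilities $p_1,\dots,p_K$, where $K\ge2$. The errors $Z_i$ are i.i.d., independent of the labels, with covariance $\Sigma\succ0$. The dimension, centers and error law depend on $n$. With $\tau^2=\operatorname{tr}\Sigma^2$ and $\bar\mu=\sum_ap_a\mu_a$, we assume:

* **(A1)** In some orthonormal basis $Z_i$ has coordinates $\sqrt{\lambda_l}\,\xi_{il}$. The $\xi_{il}$ are independent, centered, of unit variance and uniformly sub-Gaussian.
* **(A2)** $n\|\Sigma\|^2/\tau^2\to0$.
* **(A3)** $(\sqrt n/\tau)\langle\mu_a-\bar\mu,\mu_{a'}-\bar\mu\rangle\to\langle\theta_a,\theta_{a'}\rangle$, for distinct vectors $\theta_1,\dots,\theta_K$ spanning $\mathbb R^r$.

Every normal law satisfies (A1). For $\Sigma=I$, (A2) says that $L/n\to\infty$. Condition (A3) places the centers at the critical scale.

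Let $\theta$ denote the centered random vector $\theta_{z_1}$, and let $B=\mathbb E\theta\theta^\top$. For $Q\succeq0$ and an independent $\xi\sim N(0,I_r)$, let $\psi(Q)$ be the Kullback–Leibler divergence of the law of $Q^{1/2}\theta+\xi$ from that of $\xi$. Define
$$\rho=\sup_{Q\ne0}\frac{4\psi(Q)}{\|Q\|_F^2},\qquad f_t(\theta)=\max_{Q\succeq0}\Big\{t\psi(Q)-\tfrac14\|Q\|_F^2\Big\}.$$
The set $\mathcal Q_t$ of maximizers is compact, since $\psi(Q)\le\operatorname{tr}(QB)/2$. We have $f_t(\theta)>0$ exactly when $t\rho>1$. Multiplying $\theta$ by $c$ multiplies $\rho$ by $c^4$, so $\rho$ is the ratio $n/n_*$ of the Introduction, evaluated at the limiting configuration.

Normal laws minimize the divergence for a given covariance. Hence, for a unit vector $v$,
$$\psi(qvv^\top)\ge\tfrac12\{x-\log(1+x)\},\qquad x=q\,v^\top Bv.\tag{5}$$
Letting $q\to0$ gives $\rho\ge\|B\|^2$.

For labels $\sigma$ define the array $S_\sigma=(\langle\theta_{\sigma_i},\theta_{\sigma_j}\rangle/\sqrt n)_{i<j\le N}$, where $N=\lfloor tn\rfloor$ and $t\in(0,1]$. Let $W^\circ$ be an array of independent standard normals. We use two published facts, valid for any finitely supported law of $\theta$.

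* **(F1)** $\psi$ is continuously differentiable, with $\nabla\psi(Q)=\frac12\mathbb E\hat\theta\hat\theta^\top$ and $\hat\theta=\mathbb E[\theta\mid Q^{1/2}\theta+\xi]$ (see Reeves et al., 2019, Section 2.4).
* **(F2)** Observe $S_z+W^\circ$ together with $R^{1/2}\theta_{z_i}+\xi_i$ for $i\le N$, where $R\succeq0$ and the $\xi_i$ are independent standard normal vectors. The divergence of these observations from pure noise, divided by $n$, tends to $\max_{Q\succeq0}\{t\psi(Q+R)-\|Q\|_F^2/4\}$.

For $R=0$, (F2) is due to Lelarge and Miolane (2019). The general case is Theorem 1.1 of Chen et al. (2022), rewritten by convex duality. We need $R\ne0$ only in Lemma 4.2(c).

For a partition $\mathcal P$ of the $K$ groups, the *class means* are $\bar\theta_I=\mathbb E[\theta\mid z_1\in I]$, $I\in\mathcal P$. Let $V(\mathcal P)$ be their span. The *inner differences* are the vectors $\theta_a-\theta_{a'}$ with $a,a'$ in the same class.

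**Lemma 4.1.** *Let $Q\in\mathcal Q_t$, and let $\mathcal P_Q$ partition the groups by the value of $Q\theta_a$. Then $Q=t\,\mathbb E\hat\theta\hat\theta^\top$ and $\ker Q=V(\mathcal P_Q)^\perp$.*

*Proof.* Put $\Delta=Q-t\mathbb E\hat\theta\hat\theta^\top$. By (F1), optimality gives $\Delta\succeq0$ and $\operatorname{tr}(\Delta Q)=0$, hence $\Delta Q=0$. For $v\in\ker Q$ we have $v^\top\Delta v\le0$, hence $\Delta v=0$. Thus $\Delta=0$.

The vector $\hat\theta$ is the average of the class means weighted by the posterior class probabilities. Up to a common positive factor these are distinct exponential functions of the observation, so they are linearly independent. Hence $\langle v,\hat\theta\rangle$ vanishes identically exactly when $v\perp V(\mathcal P_Q)$. ∎

The number of groups that we will certify is
$$K_*=\max_{0<t<1}\ \min_{Q\in\mathcal Q_t}\#\{Q\theta_1,\dots,Q\theta_K\}.$$
The inner minimum is lower semicontinuous in $t$, because limits of maximizers are maximizers. So the maximum is attained at a rational $t$.

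Call the configuration *nested* if some partition, other than the one into singletons, has $V(\mathcal P)\ne\{0\}$ orthogonal to all its inner differences. This imposes one of finitely many nontrivial polynomial equations, so nested configurations form a null set. Collinear configurations are never nested.

**Lemma 4.2.** *Let $\rho>1$. Then $K_*\ge2$. Moreover $K_*=K$ in each of the following cases:*

*(a) the configuration is not nested;*

*(b) all eigenvalues of $B$ exceed one;*

*(c) the centers form a regular simplex with equal probabilities.*

*Proof.* For $1/\rho<t<1$ every maximizer is nonzero. As the $\theta_a$ are centered and span $\mathbb R^r$, this gives $K_*\ge2$. Part (a) then follows from Lemma 4.1.

For (b), take $t$ close to one and suppose that a maximizer $Q$ has a unit null vector $v$. Divergence from a product measure is superadditive, so $\psi(Q+qvv^\top)\ge\psi(Q)+\psi(qvv^\top)$. By (5), a small $q>0$ increases the objective, a contradiction.

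For (c), we first show that $\mathcal Q_t$ has a greatest element; compare Chen et al. (2022, Proposition 3.9). Let $\Psi(R)$ be the limit in (F2). The divergence is an affine function of $R$ minus a mutual information. Mutual information is submodular in conditionally independent observations, and two side observations with matrices $R_1,R_2$ are equivalent to one with $R_1+R_2$. Therefore
$$\Psi(R_1+R_2)+\Psi(0)\ge\Psi(R_1)+\Psi(R_2).$$
By the envelope theorem and Lemma 4.1, the derivative of $\Psi$ at $0$ in direction $R$ is $s(R)=\frac12\max_{Q\in\mathcal Q_t}\operatorname{tr}(QR)$. It is both superadditive and subadditive, hence additive.

Let $Q^+\in\mathcal Q_t$ have maximal trace. For $0\preceq R\preceq I$, the identity $s(R)+s(I-R)=s(I)$ forces $s(R)=\frac12\operatorname{tr}(Q^+R)$. So $Q^+$ dominates every maximizer. It is therefore invariant under the symmetries of the simplex, and is a multiple of the identity.

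Finally, $f_t/t$ is convex in $1/t$. Choose $t\in(1/\rho,1)$ where it is differentiable. There all maximizers have the same Frobenius norm, so they all equal $Q^+\ne0$. ∎

### 4.2 Comparison with a Gaussian array

The method is invariant under translation, rotation and scaling. We therefore take $\bar\mu=0$, $\Sigma=\operatorname{diag}(\lambda_l)$ and $\tau=1$. Then
$$\sum_l\lambda_l^2=1,\qquad\max_l\lambda_l=o(n^{-1/2}),\qquad|\mu_a|^2=O(n^{-1/2}).$$
Let $\mathbf X$ and $\mathbf Z$ be the $n\times L$ data and error matrices, and let $W=(\langle Z_i,Z_j\rangle)_{i<j\le N}$. Constants $C,c$ do not depend on $n$. Standard facts on sub-Gaussian variables and nets are taken from Vershynin (2018). We have
$$\hat\tau=1+o_P(1),\quad|\mathbf Z\mu_a|=o_P(1),\quad|G-S_z-W|=o_P(\sqrt n),\quad\|\mathbf X\Sigma\mathbf X^\top-I\|=o_P(1).\tag{6}$$
The first estimate holds because $\hat\tau^2$ averages independent terms of mean $1+o(1)$ and bounded variance. The second holds because $n\mu_a^\top\Sigma\mu_a\to0$, and together with (A3) it gives the third.

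For the last, fix a unit $v\in\mathbb R^n$. Then $v^\top\mathbf Z\Sigma\mathbf Z^\top v=\sum_l\lambda_l^2(\sum_iv_i\xi_{il})^2$. By Bernstein's inequality this differs from one by more than $\epsilon\in(0,1)$ with probability at most $2\exp(-c\epsilon^2/\max_l\lambda_l^2)$. A union bound over a net of size $9^n$ applies. The centers add $o(1)$ to $\mathbf X\Sigma^{1/2}$ in operator norm.

The next lemma is a Lindeberg argument over coordinates, in the spirit of Montanari and Wu (2024).

**Lemma 4.3.** *Let $\Phi(Y)=\log\sum_je^{\langle Y,S_j\rangle+c_j}$ be a finite sum with nonrandom $c_j$ and arrays satisfying $|S_j|\le C\sqrt n$. Then $\mathbb E|\Phi(W)-\Phi(W^\circ)|=o(n)$, uniformly over such functions.*

*Proof.* Write $W=\sum_l\lambda_lY^{(l)}$, where $Y^{(l)}=(\xi_{il}\xi_{jl})_{i<j}$ has mean zero and identity covariance. Write $W^\circ$ in the same way with standard normal arrays, and exchange the summands one at a time.

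Adding $\lambda_lY^{(l)}$ to the other summands changes $\Phi$ by $\log[e^x]$. Here $x=\lambda_l\langle Y^{(l)},S_j\rangle$, and $[\cdot]$ averages over $j$ with weights independent of $Y^{(l)}$. Taylor's formula gives
$$\Big|\log[e^x]-[x]-\tfrac12\big([x^2]-[x]^2\big)\Big|\le2\,[|x|^3e^{|x|}]\,[e^{|x|}].$$
By the Hanson–Wright inequality, $x$ has sub-exponential norm $O(\lambda_l\sqrt n)=o(1)$. So the right side has mean $O(\lambda_l^3n^{3/2})$. The linear and quadratic terms have the same mean for both kinds of summand. Hence
$$|\mathbb E\Phi(W)-\mathbb E\Phi(W^\circ)|\le Cn^{3/2}\sum_l\lambda_l^3=o(n).$$
Also $|\log[e^x]|\le[e^{|x|}-1]$, whose second moment is $O(\lambda_l^2n)$. By the Efron–Stein inequality both variances are $O(n)$. ∎

With $p(\sigma)=\prod_ip_{\sigma_i}$, define
$$\Lambda(Y)=\sum_\sigma p(\sigma)\,e^{\langle Y,S_\sigma\rangle-|S_\sigma|^2/2},\qquad M(\sigma)=\frac1n\sum_{i\le N}\theta_{\sigma_i}\theta_{z_i}^\top .$$
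The array $(a_i+a_j)$ has squared norm at least $(N-2)|a|^2$. Hence an array $S$ whose symmetric extension has row sums $r_i$ satisfies
$$|S-\Pi S|^2\le\sum_ir_i^2/(N-2).\tag{7}$$
Moreover $\mathbb E|W-\Pi W|^2=N$, and likewise for $W^\circ$.

**Lemma 4.4.** *Let $\theta'$ be a linear image of $\theta$, with arrays $S'_\sigma$. Then*
$$\log\Lambda(S_z+W)=nf_t(\theta)+o_P(n),\qquad\log\Lambda(S'_z+W)\le nf_t(\theta')+o_P(n).$$
*The same statements hold with $\Lambda\circ\Pi$ in place of $\Lambda$.*

*Proof.* By Lemma 4.3, applied given $z$, we may replace $W$ by $W^\circ$. Let $\Lambda'$ be defined from $\theta'$. It is the likelihood ratio of $Y'=S'_z+W^\circ$ against $W^\circ$. By (F2), $\log\Lambda'(Y')$ has mean $nf_t(\theta')+o(n)$. Its variance is $O(n)$: it is $O(\sqrt n)$-Lipschitz in $W^\circ$, and changing one label moves it by $O(1)$. Taking $\theta'=\theta$ gives the first statement.

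Both $\Lambda$ and $\Lambda\circ\Pi$ have mean at most one under $W^\circ$. So their ratios to $\Lambda'$ have mean at most one under $Y'$, and Markov's inequality gives all the upper bounds.

It remains to bound $\Lambda(\Pi Y)$ from below for $Y=S_z+W^\circ$. Call $\sigma$ balanced if $|\sum_i\theta_{\sigma_i}|\le n^{2/3}$. The true labels are balanced with probability tending to one. By Bayes' formula, balanced labels therefore carry a fraction $1-o_P(1)$ of $\Lambda(Y)$. For these labels (7) gives $|S_\sigma-\Pi S_\sigma|=O(n^{1/6})$, while $|Y-\Pi Y|=O_P(\sqrt n)$. So replacing $Y$ by $\Pi Y$ changes their exponents by $o_P(n)$, uniformly. ∎

### 4.3 Finding all the groups

The next lemma shows that weights with any nonvanishing correlation with the labels are enough. For $u\in\mathbb R^r$, let $\mathcal P_u$ partition the groups by the value of $\langle u,\theta_a\rangle$. Let $k(u)$ be the number of distinct projections of the $\theta_a$ onto $V(\mathcal P_u)$.

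**Lemma 4.5.** *Let $\alpha\ge n^{-1/5}$. Fix $t$ and a weighting rule, and put $u_n=n^{-1/2}\sum_i\beta_i\theta_{z_i}$. Suppose that every subsequential limit in law $u$ of $u_n$ has $k(u)\ge k$ almost surely. Then $\mathbb P(\hat k\ge k)\to1$ for each sufficiently small $\gamma$.*

*Proof.* Assume $k\ge2$. By (6) and (A3), with probability tending to one every vector $v=\mathbf X^\top y$, $y\in\mathbb R^n$, satisfies
$$v^\top\Sigma v\le2|y|^2,\qquad|\langle v,\mu_a\rangle|\le C|y|.\tag{8}$$

*The check passes.* Condition on everything except the anchors. For a unit $x\in\mathbb R^m$, apply (8) to $v=\sum_jx_j(X_j-\bar X)$, where the sum is over the probes and $|y|^2\le1+m/N$. Since $|g|\le1$, the entries of $Hx$ are i.i.d. with sub-Gaussian norm at most $C\gamma$. Hence
$$\mathbb P(|Hx|^2>m/4)\le2^m\exp\{-m/(4C^2\gamma^2)\}.$$
For small $\gamma$, a net of size $5^m$ gives $\|H\|\le\sqrt m$ with probability tending to one. A union bound over the entries then gives $\mathbb P(\mathcal A)\to1$.

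For small $\gamma$ we also have $\|D\|\le2$, so $\|D\|_F\le2\sqrt m$. Lemma 2.1 and the law of large numbers for the probes give $\|\hat\varphi-\varphi_T\|_*=o_P(1)$. Here $\varphi_T$ is the characteristic function of $T(X)$ given the kernel, for a new observation $X$.

*The law of $T(X)$ is nearly discrete.* Let $c_a=\mathbb Eg(\mu_a+Z)$ and $e=\mathbb E[g(X)Z]$, given the kernel, where $Z$ is the error of $X$. Then
$$T(x)=\frac{2\gamma\sqrt m}{\hat\tau}\langle d,x-\bar X\rangle,\qquad d=\sum_ap_ac_a\mu_a+e .$$
We have $|\langle e,v\rangle|\le(v^\top\Sigma v)^{1/2}$ for all $v$. Hence $|e|=o(n^{-1/4})$ and $|d|=O(n^{-1/4})$. The variance of $\sqrt m\langle d,Z\rangle$ is at most $m\|\Sigma\||d|^2=o(1)$. By (8), the shift $\sqrt m\langle d,\bar X\rangle$ is $O_P(1)$. So, apart from a common shift, $T(X)$ equals in group $a'$
$$2\gamma\sqrt{m/n}\ \Big\langle\sum_ap_ac_a\theta_a,\ \theta_{a'}\Big\rangle+o_P(1).\tag{9}$$

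*Counting the atoms.* By (6), $\langle w,\mu_a\rangle=\langle u_n,\theta_a\rangle+o_P(1)$ and $w^\top\Sigma w\le1+o_P(1)$. Put $\chi=\mathbb E_Z\,e^{\mathrm iU_1\langle w,Z-\bar X\rangle}$. Then $|\chi|\ge\frac12-o_P(1)$ and
$$c_a=|\chi|\cos\big(U_1\langle u_n,\theta_a\rangle+U_3\big)+o_P(1).$$
Here $U_3=U_2+\arg\chi \pmod{2\pi}$, and $u_n,U_1,U_3$ are independent.

Pass to a subsequence along which these variables, $|\chi|$ and the shift converge jointly in law. Let $s_I$ be the value of $\langle u,\theta_a\rangle$ on the class $I\in\mathcal P_u$, and $p_I$ the probability of that class. The limit of the difference of (9) between groups $a$ and $a'$ is a positive multiple of
$$\operatorname{Re}\Big(e^{\mathrm iU_3}\sum_{I\in\mathcal P_u}p_I\langle\bar\theta_I,\theta_a-\theta_{a'}\rangle e^{\mathrm iU_1s_I}\Big).$$
This is analytic in $(U_1,U_3)$ and the $s_I$ are distinct. It is therefore almost surely nonzero unless $\theta_a-\theta_{a'}\perp V(\mathcal P_u)$. So the limit law has at least $k(u)\ge k$ atoms.

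By (1), $d_{k-1}(\hat\varphi)$ converges in law to a strictly positive variable, whereas $J\varepsilon_m/\alpha\to0$. Every subsequence has a further subsequence of this kind, and the lemma follows. ∎

**Theorem 3.** *Assume (A1)–(A3) and $\alpha\ge n^{-1/5}$.*

*(i) If $\rho>1$, then $\mathbb P(\hat K\ge K_*)\to1$. In particular, with probability tending to one, homogeneity is rejected for every configuration, and $\hat K\ge K$ in each case of Lemma 4.2.*

*(ii) If $\|B\|>1$, the spectral recipes alone give $\hat K\ge2$ with probability tending to one. They give $\hat K\ge K$ if, in addition, the top eigenvalue of $B$ is simple and the $\theta_a$ have distinct projections on its eigenvector.*

*Proof.* (i) Take a rational $t$ attaining $K_*$. For a partition $\mathcal P$, let $P$ project onto the orthogonal complement of its inner differences. Replacing $\theta$ by $P\theta$ replaces $\psi(Q)$ by $\psi(PQP)$. So $f_t(P\theta)$ is the maximum defining $f_t(\theta)$, restricted to matrices with $Q=PQP$. Call $\mathcal P$ deficient if $f_t(P\theta)<f_t(\theta)$. Choose $\delta>0$ so that each of these finitely many gaps exceeds $\delta^2$.

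First consider the law on labels $\sigma$ proportional to the terms of $\Lambda(\Pi(S_z+W))$. Let $\mathcal P$ be deficient and let $S'_z$ be the array of $P\theta$. With probability tending to one $z$ is balanced, and then (7) gives
$$\langle\Pi(S_z-S'_z),S_\sigma\rangle=\tfrac n2\|M(\sigma)(I-P)\|_F^2+O(n^{2/3})$$
uniformly in $\sigma$. By Lemma 4.4, the set $\{\|M(\sigma)(I-P)\|_F\le\delta\}$ has mass at most
$$\exp\{nf_t(P\theta)+n\delta^2/2-nf_t(\theta)+o_P(n)\}\le e^{-n\delta^2/2+o_P(n)}.$$

Now take a Gibbs rule with $K'=K$ whose parameters are within $\eta$ of $p_a$ and $\langle\theta_a,\theta_{a'}\rangle$. Its log weights (4) differ from those above by at most $C\eta n+o_P(n)$, uniformly in $\sigma$. To see this, use (6) and note that $|\langle W,\Pi E\rangle|\le Cn^{3/2}$, with probability tending to one, for all indicator arrays $E=(\mathbf 1\{\sigma_i=a,\sigma_j=a'\})_{i<j}$. That bound follows from Lemma 4.3 applied to the $e^{O(n)}$ arrays $\pm\Pi E/\sqrt n$. For small $\eta$, the sampled labels therefore satisfy, with probability tending to one,
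$$\|M(\sigma)(I-P)\|_F>\delta\quad\text{for every deficient }\mathcal P.\tag{10}$$

Put $v_a=n^{-1}\sum_{i:\sigma_i=a}\theta_{z_i}$. Then $M=\sum_a\theta_av_a^\top$ and $u_n=\sum_a\zeta_av_a+o_P(1)$. In any subsequential limit, $\zeta$ is uniform and independent of the $v_a$. So, almost surely, each inner difference of $\mathcal P_u$ is orthogonal to all $v_a$ and is annihilated by $M$. By (10), $\mathcal P_u$ is not deficient.

Hence some $Q\in\mathcal Q_t$ annihilates the inner differences of $\mathcal P_u$. Then $\mathcal P_u$ refines $\mathcal P_Q$, and Lemma 4.1 gives $V(\mathcal P_u)\supseteq(\ker Q)^\perp$. Thus $k(u)\ge\#\{Q\theta_a\}\ge K_*$. Apply Lemma 4.5. The chosen recipe is eventually among the first $J$.

(ii) Take a rational $t$ with $\sqrt t\,\|B\|>1$. For a centered unit vector $\beta$ let $E_\beta=(2\sqrt n\,\beta_i\beta_j)_{i<j}$. By (6) and (7), $\langle\hat G,E_\beta\rangle\hat\tau=\langle S_z+W,E_\beta\rangle+o_P(n)$ uniformly in $\beta$.

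For an orthogonal projection $P$, with $S'_z$ the array of $P\theta$, we claim that in probability
$$\frac1n\max_\beta\langle S'_z+W,E_\beta\rangle\to\sqrt t\,\Big(x+\frac1x\Big),\qquad x=\max\{1,\sqrt t\,\|PBP\|\}.$$
For $W^\circ$ this is the limit of the top eigenvalue of a finite rank perturbation of a Gaussian Wigner matrix (Benaych-Georges and Nadakuditi, 2011), applied on the space of centered vectors. To pass to $W$, apply Lemma 4.3 to the arrays $\nu E_\beta$ with $\beta$ in an $\epsilon$-net. Then $\Phi/\nu$ is within $N\log(3/\epsilon)/\nu$ of the maximum over the net. The same argument with both signs on a $1/4$-net bounds the quadratic form by $Cn$. So the net changes the maximum by $O(\epsilon n)$. Let $\nu\to\infty$ and then $\epsilon\to0$.

At the spectral weights, $\langle S_z-S'_z,E_\beta\rangle=n|(I-P)u_n|^2+O(1)$. Hence $|(I-P)u_n|$ stays away from zero whenever $\|PBP\|<\|B\|$. Taking $P=0$ gives $u\ne0$, so $k(u)\ge2$. Under the additional hypothesis, take $P$ projecting onto $(\theta_a-\theta_{a'})^\perp$ for each pair. Then $\mathcal P_u$ consists of singletons and $k(u)=K$. Lemma 4.5 completes the proof. ∎

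If the errors are normal or log-concave and $\alpha\to0$, Theorem 2 turns the conclusion $\hat K\ge K$ into $\hat K=K$.

### 4.4 A lower bound for all tests

**Theorem 4.** *Let the errors be $N(0,\Sigma)$ with $\Sigma$ satisfying (A2), and fix a configuration with $\rho<1$. Consider any tests of level $\alpha_n$ for the single null law $N(0,\Sigma)$. They may depend on $\Sigma$ and on the configuration. There are centers satisfying (A3) against which their power is at most $C\sqrt{\alpha_n}+o(1)$, where $C$ depends only on the configuration.*

*Proof.* We use a truncated second moment argument; compare Banks et al. (2018) and Mossel et al. (2024). Take $t=1$. Put $\mu_a=A\theta_a$, where the rows of $A$ are independent $N(0,n^{-1/2}\lambda_l^2I_r)$. Since $\sum_l\lambda_l^4\to0$, we have $\sqrt nA^\top A\to I_r$ in probability. So (A3) holds on events of probability tending to one, and it suffices to bound the power averaged over $A$.

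Let $x_l$ be the $l$th column of $\mathbf X$ divided by $\sqrt{\lambda_l}$. Given labels $\sigma$, these columns are independent $N(0,I+\epsilon_l\Theta)$, where $\epsilon_l=\lambda_l/\sqrt n$ and $\Theta_{ij}=\langle\theta_{\sigma_i},\theta_{\sigma_j}\rangle$. Their likelihood ratio $\mathcal L_\sigma$ against the null satisfies
$$2\log\mathcal L_\sigma=\sum_l\Big\{x_l^\top\big(\epsilon_l\Theta-\epsilon_l^2\Theta^2(I+\epsilon_l\Theta)^{-1}\big)x_l-\log\det(I+\epsilon_l\Theta)\Big\}.$$
Since $\max_l\epsilon_l\|\Theta\|\to0$, expansion gives
$$\log\mathcal L_\sigma=\langle G,S_\sigma\rangle+\sum_i\frac{\Theta_{ii}(|X_i|^2-\operatorname{tr}\Sigma)}{2\sqrt n}-\frac{1+o(1)}{2n}\operatorname{tr}(\Theta^2\mathbf X\Sigma\mathbf X^\top)+\frac{1+o(1)}{4n}\operatorname{tr}\Theta^2 .$$
The second term is $O_P(\sqrt n)$. By (6), under the alternative and uniformly in $\sigma$,
$$\log\mathcal L_\sigma=\langle S_z+W,S_\sigma\rangle-\tfrac12|S_\sigma|^2+o_P(n).\tag{11}$$

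The full likelihood ratio is $\sum_\sigma p(\sigma)\mathcal L_\sigma$. Split it as $\mathcal L^{>}+\mathcal L^{\le}$ according to whether $\|M(\sigma)\|_F>\delta$. Adding $\eta S_z$ to $S_z+W$ raises each exponent of the first part by at least $\eta\delta^2n/2-O(1)$. So for any $\eta>0$, Lemma 4.4 gives
$$\log\mathcal L^{>}\le nf_1\big(\sqrt{1+\eta}\,\theta\big)-\eta\delta^2n/2+o_P(n).\tag{12}$$
So far we have not used $\rho<1$. Now choose $\eta$ with $(1+\eta)^2\rho<1$. The first term in (12) vanishes, so $\mathcal L^{>}\to0$ in probability for every $\delta>0$.

For the other part, a Gaussian integral under the null gives
$$\mathbb E_0[\mathcal L_z\mathcal L_\sigma]=\prod_l\det(I-n\lambda_l^2MM^\top)^{-1/2}=\exp\{(1+o(1))\,n\|M\|_F^2/2\}.$$
The mean of $\mathcal L^{\le}$ under the alternative is the mean of this quantity on $\{\|M\|_F\le\delta\}$, for independent $z$ and $\sigma$.

Then $M$ is an average of $n$ bounded, centered, i.i.d. terms with covariance $B\otimes B$, whose norm is $\|B\|^2\le\rho<1$. Apply Bernstein's inequality on a fine net of the unit sphere of $\mathbb R^{r\times r}$. For small $\delta$ and some $c>1$ this gives
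$$\mathbb P(\|M\|_F\ge x)\le Ce^{-cnx^2/2},\qquad 0\le x\le\delta.$$
Hence $\mathbb E\mathcal L^{\le}\le C$. For any $y>0$ the power is at most
$$\mathbb P(\mathcal L^{>}>1)+\mathbb P(\mathcal L^{\le}>y)+(1+y)\alpha_n\le o(1)+C/y+(1+y)\alpha_n .$$
Take $y=\alpha_n^{-1/2}$. ∎

For configurations that are not nested, Theorems 3 and 4 show that the number of groups that can be certified at a vanishing level jumps from $1$ to $K$ at $\rho=1$.

## 5 Applications

### 5.1 Two and three equally spaced groups

Consider two or three equally likely, equally spaced centers on a line. Here $r=1$, and we show that $\rho=B^2$.

The product $\theta\theta'$ of two independent copies takes the values $0$ and $\pm c$ symmetrically. It is nonzero with probability $p=1$ or $p=4/9$. For $p\ge1/3$, comparison of Taylor coefficients gives $1-p+p\cosh x\le e^{px^2/2}$. Thus $\mathbb Ee^{x\theta\theta'}\le e^{B^2x^2/2}$. If $B<1$, Jensen's inequality gives
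$$\mathbb E\log\Lambda(S_z+W^\circ)\le\log\mathbb Ee^{nM^2/2}\le-\tfrac12\log(1-B^2),$$
where $M$ is formed from independent $z$ and $\sigma$. By (F2), $f_1(\theta)=0$, so $\rho\le1$. Scaling and (5) give $\rho=B^2$.

For two groups centered at $\pm\mu$ the critical sample size is therefore $n_*=\operatorname{tr}\Sigma^2/|\mu|^4$. The simulations of Bello et al. (2021) use standard normal errors and three groups with means $0$, $d$ and $2d$ in every coordinate. With equal group probabilities, the threshold for that design is
$$nLd^4=9/4 .$$
Below it no test is consistent over all orientations of the centers. Above it the spectral recipes certify all three groups, with no search over partitions.

### 5.2 Comparison with tests on an estimated projection

**Theorem 5.** *Consider two equally likely groups with normal errors satisfying (A2), and let $1<\rho\le7/4$. For any rule that computes a direction $w$ from the sample, there are centers satisfying (A3) for which the projection of $F$ on $w$ is log-concave with probability tending to one.*

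*Proof.* Use the prior of Theorem 4, with $\theta=\pm\rho^{1/4}$. Let $Q$ be the largest element of $\mathcal Q_1$ and put $q=\sqrt\rho\,Q$. By Lemma 4.1 and $\cosh x\le e^{x^2/2}$,
$$\frac q\rho=\mathbb E\tanh^2(q+\sqrt q\,\xi)=1-e^{-q/2}\,\mathbb E\operatorname{sech}(\sqrt q\,\xi)\le1-\frac{e^{-q/2}}{\sqrt{1+q}} .$$
The right side is concave, vanishes at $0$, and is smaller than $4/7$ at $q=1$. Hence $q<1$.

The right derivative of $f_1(\sqrt{1+\eta}\,\theta)$ at $\eta=0$ is $Q^2/2$. By (11), (12) and Lemma 4.4, the posterior mass of $\{|M(\sigma)|>\delta\}$ tends to zero in probability for every $\delta>Q$. Given the data, $z$ is itself a posterior draw. So the overlap $n^{-1}\sum_i\theta_{\sigma_i}\theta_{\sigma'_i}$ of two independent posterior draws is at most $Q+o_P(1)$ in absolute value.

We may assume $w^\top\Sigma w=1$. Given the data and labels, the entries of $A$ are independent normals. Their variances are at most $\lambda_l^2/\sqrt n$, and their means are $\epsilon_l(1+\lambda_l\sqrt{n\rho})^{-1}\sum_i\theta_{z_i}X_{il}$. Consequently
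$$\langle w,A\rangle=n^{-1/2}\sum_i\beta_i\theta_{z_i}+o_P(1),$$
where $\beta$ is determined by the data and $w$, and $|\beta|\le1+o_P(1)$ by (6).

Suppose this sum exceeded some $x>\sqrt Q$ with probability bounded away from zero along a subsequence. Then, with probability bounded away from zero, the corresponding set of labels would have posterior mass bounded away from zero. Two independent posterior draws conditioned on that set have mean overlap at least $x^2/|\beta|^2$, by the Cauchy–Schwarz inequality. This contradicts the overlap bound. The same holds for the opposite sign.

Hence $\langle w,\mu_a\rangle^2\le q+o_P(1)$. The law $\frac12N(-y,1)+\frac12N(y,1)$ is log-concave for $|y|\le1$, which proves the theorem. ∎

In this range, any level $\alpha$ test of unimodality or log-concavity applied to new observations projected on $w$ has limiting power at most $\alpha$. This holds even if all $n$ observations are spent on choosing $w$. By Theorem 3, the power of $\hat K$ tends to one.

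## 6 Discussion

We have given a lower confidence bound for the number of groups that is valid for every distribution. In the HDLSS mixture model it becomes informative at the same sample size, to first order, as the best test built for known normal errors. For almost every configuration, certifying all $K$ groups takes no more data than rejecting homogeneity.

The results have several limits. The radius $\varepsilon_m$ is conservative, and the method as stated has power only for very large $n$. A practical calibration remains to be found. The Gibbs rules involve exponentially many partitions, although for the homogeneity test they are needed only when $\|B\|\le1<\rho$. The power theory concerns groups of fixed positive probability and a common error law, so it does not cover groups of size one.

Finally, we have not treated the critical case $\rho=1$. For nested configurations with $K_*<K$, the homogeneity threshold is sharp, but we have not proved that $K_*$ is the largest number of groups that can be certified.
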